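# PST-Indistinguishable Planning Is Doubly Exponential Even with Cryptography, if Goldreich's Generator Is Subexponentially Secure

Claude

*Autonomous unpublished manuscript*

## Abstract

A multi-agent planner is PST-indistinguishable if its messages depend only on the public projections of the problem and of its search tree. Beimel and Brafman (2018) introduced this guarantee and achieved it without cryptography. On solvable problems with $n$ propositions, their basic planner runs in time $2^{2^{O(n)}}$, whereas ordinary search takes time $2^{O(n)}$. We show that the extra exponential is necessary in the worst case, assuming that Goldreich's pseudorandom generator on random hypergraphs is subexponentially secure at some polynomial stretch. The bound holds for two agents who may use randomness, cryptography and a trusted helper, against an observer who sees only the total length of the messages. Under the same assumption, the message lengths of every planner with time $2^{O(n)}$ leak $\log\log n-O(1)$ bits beyond the public tree. With a trusted helper, this amount is tight up to an additive constant.

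## 1. Introduction

Agents who plan together may wish to conceal how they work, including how complicated they are. Two suppliers who respond in the same way to every sequence of requests should look alike to their partners, even if one follows a short rule and the other consults a huge inventory.

Beimel and Brafman (2018) gave a guarantee of this kind. A planner is *PST-indistinguishable* if it sends the same messages on any two problems that have the same public projection and the same public search tree (PST). They gave a sequence of planners with this property, starting from PST Forward Search and ending with a version of Secure MAFS (Brafman, 2015). The guarantee has a cost. Ordinary search discards states that it has already seen, so it solves a problem with $n$ propositions in time $2^{O(n)}$. But whether a state has been seen is private information, and PST Forward Search may explore $2^{2^{O(n)}}$ nodes. These planners are deterministic and perfectly secure, so one may hope that secure computation (Yao, 1982; Goldreich, Micali, & Wigderson, 1987) removes the extra exponential.

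The published limitations that we know of concern stronger guarantees or particular algorithms. Tožička, Štolba, and Komenda (2017) show that, within a wide class of planning algorithms, strong privacy is incompatible with completeness and efficiency. Caspari, Mattmüller, and Schulte (2020) show that an A\*-based Secure MAFS is not strongly private. Štolba, Fišer, and Komenda (2019) measure the leakage of search-based planners.

The closest argument comes from cryptography. Lindell, Nissim, and Orlandi (2013) observe that a protocol that hides both input sizes must communicate as little on long inputs as on short ones, which can contradict lower bounds on communication. This does not apply directly here. An input that is hard for communication shows up in the PST, and the planner is allowed to reveal the PST.

We determine how fast a PST-indistinguishable planner can be when cryptography is available. Our lower bounds apply to arbitrary randomized algorithms, even with a trusted helper, provided that the total length of all messages is visible.

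- If there are pseudorandom functions in $\mathrm{NC}^1$, no such planner runs in time $2^{O(n)}$ (Theorem 1).
- If Goldreich's generator is subexponentially secure (Assumption 2), there is an $\varepsilon>0$ such that no such planner runs in time $2^{2^{\varepsilon n}}$ (Theorem 2). Thus PST Forward Search is optimal up to the constant in the top exponent.
- Under the latter assumption, a planner with time $2^{O(n)}$ must leak $\log\log n-O(1)$ bits beyond the PST. With a trusted helper, $\log\log n+O(1)$ bits suffice (Theorem 3).

These are worst-case bounds in the number of propositions. The hard problems have up to $2^{O(n)}$ private actions, so the bounds are not doubly exponential in the length of the input. The proofs also use the fact that the guarantee covers problems of different sizes that share a PST.

Section 2 describes the model, and Section 3 the privacy requirement and the assumptions. Section 4 starts from a simple lower bound and refines it into the doubly exponential one.

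## 2. The Model

We use the privacy-preserving MA-STRIPS model of Beimel and Brafman (2018), with two agents $\varphi_1,\varphi_2$. An action has a set of propositions as preconditions and a set of literals as effects. Every action belongs to one agent and is either public or private. Every proposition is either public or private to one agent, in which case only that agent's actions mention it. Private actions mention private propositions only, and the goal is public. A *solution* is the sequence of public actions in a plan.

We write $n$ for the number of propositions. Propositions are numbered and actions are not repeated, so a problem has a description of length $2^{O(n)}$. Logarithms are to base 2.

The *public projection* of a problem $\Pi$ is obtained by deleting all private propositions and actions. Call a *move* a sequence of private actions of one agent followed by one public action of that agent.

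**Definition 1.** The tree $\mathrm{PST}(\Pi)$ has a node for each sequence of public actions that can be produced by a sequence of moves from the initial state. A node is labeled by the public state reached, and the edge entering it by the last action. Two problems are *equivalent*, written $\Pi\equiv\Pi'$, if they have the same public projection and the same PST.

We allow more general algorithms than Beimel and Brafman do. A *planner* is a randomized protocol run by the two agents and a fixed number of *helpers*.

- Every participant receives the public projection and a security parameter $1^\lambda$. Each agent also receives its own part of the problem. Helpers have no further input, and they may be fully trusted.
- The protocol runs in rounds. In each round, each participant sends each of the others a word of a fixed prefix-free code, so silence is not a free way to communicate. Channels may be private.
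- The *traffic* $\mathrm{tr}(\Pi,\lambda)$ is the total number of bits sent. It is a random variable.

A planner *has time* $T(n,\lambda)$ if, on every solvable problem with at most $n$ propositions, the participants together make at most $T(n,\lambda)$ steps and $\varphi_2$ outputs a solution with probability at least $2/3$. Nothing is required on unsolvable problems. Traffic is at most time.

## 3. Privacy Guarantees

PST-indistinguishability requires identical messages on equivalent problems. Our lower bounds use only the following consequence.

**Definition 2.** Let $\Delta(n,\lambda)$ be the maximum of
$$\big|\Pr[\mathrm{tr}(\Pi,\lambda)\le c]-\Pr[\mathrm{tr}(\Pi',\lambda)\le c]\big|$$
over all $c\le 2^n$ and all solvable problems $\Pi\equiv\Pi'$ with at most $n$ propositions. A planner is *traffic-private* if, for every constant $K$ and all large $\lambda$, we have $\Delta(K\log\lambda,\lambda)\le 1/\log\lambda$.

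A PST-indistinguishable planner has $\Delta=0$. Suppose, more generally, that an eavesdropper who sees message lengths has computationally indistinguishable views on equivalent problems of size $\lambda^{O(1)}$. Then $\Delta(K\log\lambda,\lambda)$ is negligible, because comparing the traffic with $c$ is a test of polynomial size. So Definition 2 covers the perfect, statistical and computational versions of the guarantee.

**Claim 1.** *There is a deterministic PST-indistinguishable planner, without helpers, that has time $2^{2^{O(n)}}$.*

*Proof.* PST Forward Search builds the PST level by level and is PST-indistinguishable (Beimel & Brafman, 2018, Claim 2). A solvable problem has a plan with at most $2^n$ actions, and each node has $2^{O(n)}$ children. So $2^{O(n2^n)}$ nodes are generated. Each is expanded in time $2^{O(n)}$ if sequences of private actions are explored by graph search. ∎

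We use two assumptions. The first serves only for Theorem 1. It follows from the decisional Diffie–Hellman assumption or from the hardness of factoring (Naor & Reingold, 2004).

**Assumption 1.** There are a constant $a$ and, for each $\lambda$, a distribution over functions $F:\{0,1\}^\lambda\to\{0,1\}$ with formulas of size at most $\lambda^a$, such that polynomial-size oracle circuits have negligible advantage in distinguishing $F$ from a random function.

The second concerns the generator derived from Goldreich (2000). Let $Q:\{0,1\}^k\to\{0,1\}$, and let $\Gamma$ be a list of $k$-tuples over $[\kappa]$, called a hypergraph. For a seed $u\in\{0,1\}^\kappa$, the string $Q_\Gamma(u)$ has one bit $Q(u_{v_1},\dots,u_{v_k})$ for each tuple $(v_1,\dots,v_k)$ of $\Gamma$.

**Assumption 2.** There are $k$, $Q$ and $\delta>0$ such that the following holds for all large $\kappa$. Let $\Gamma$ consist of $\lfloor\kappa^{1+\delta}\rfloor$ independent uniform $k$-tuples of distinct elements, and let $u$ and $y$ be uniform strings. Then circuits of size $2^{\kappa^\delta}$ distinguish $(\Gamma,Q_\Gamma(u))$ from $(\Gamma,y)$ with advantage at most $\kappa^{-\delta}$.

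The same then holds with fewer tuples. Any predicate and any positive $\delta$ will do. See Applebaum (2013) and Applebaum and Lovett (2016) for evidence and candidate predicates, and Couteau et al. (2018) for attacks, which limit the value of $\delta$.

## 4. A Doubly Exponential Lower Bound

We first describe a family of planning problems and a distribution that forces large traffic. We then compress these problems, once for Theorem 1 and repeatedly for Theorem 2.

### 4.1 A Simple Domain

Let $A$ and $B$ be nondeterministic finite automata over $\{0,1\}$. After adding a rejecting sink, we may assume that every state has a transition on each letter. In the problem $\Pi(A,B)$, agent $\varphi_1$ spells a word and $\varphi_2$ acknowledges each letter.

- The public propositions are $\mathit{turn},p_0,p_1,p_\#,\mathit{goal}$. Initially only $\mathit{turn}$ holds, and the goal is $\mathit{goal}$.
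- For $\sigma\in\{0,1,\#\}$, agent $\varphi_1$ has a public action $\mathit{say}_\sigma$ that requires $\mathit{turn}$ and replaces it by $p_\sigma$. Agent $\varphi_2$ has a public action $\mathit{ack}_\sigma$ that requires $p_\sigma$ and replaces it by $\mathit{turn}$, or by $\mathit{goal}$ if $\sigma=\#$.
- Each agent has private propositions $\mathit{idle}$ and $\mathit{ready}_\sigma$. Its public action with subscript $\sigma$ also requires $\mathit{ready}_\sigma$ and replaces it by $\mathit{idle}$.
- Agent $\varphi_1$ privately stores a state of $A$, and $\varphi_2$ a state of $B$. States are stored in binary, with two complementary propositions per bit. Each agent starts idle, in the initial state of its automaton.
- For each transition $(q,\sigma,q')$ of its automaton, an agent has a private action that requires $\mathit{idle}$ and state $q$, writes $q'$, and replaces $\mathit{idle}$ by $\mathit{ready}_\sigma$. For each accepting state $q$, it has a private action that requires $\mathit{idle}$ and state $q$, and replaces $\mathit{idle}$ by $\mathit{ready}_\#$.

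**Claim 2.** *The problem $\Pi(A,B)$ has $O(\log(|A|+|B|))$ propositions, and its solutions spell the words of $L(A)\cap L(B)$. If $L(A)=L(A')$ and $L(A)\cap L(B)=L(A')\cap L(B')$, then $\Pi(A,B)\equiv\Pi(A',B')$.*

*Proof.* The count of propositions is immediate, and the public projection does not depend on the automata. Every move consists of one private action and the matching public action. Hence the PST contains the path $\mathit{say}_{w_1}\mathit{ack}_{w_1}\cdots\mathit{say}_{w_t}\mathit{ack}_{w_t}$ for every word $w$. This path extends by $\mathit{say}_\#$ iff $w\in L(A)$, and further by $\mathit{ack}_\#$ iff also $w\in L(B)$. There are no other nodes, and only $\mathit{ack}_\#$ achieves the goal. Siblings have different public states, so the claim also holds if siblings are ordered by their states, public part first. ∎

To obtain small automata, we repeat the input many times, as in Pitt and Warmuth (1990) and Kearns and Valiant (1994). Malformed words are accepted by guessing an error, as in Meyer and Stockmeyer (1972).

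An *$(r,m)$-formula* is an AND/OR formula with at most $m$ leaves, where each leaf is an arbitrary function of at most $r$ variables, given by its truth table. Negations can be pushed to the leaves at no cost. Write $x^m$ for $m$ copies of the string $x$. For $g:\{0,1\}^d\to\{0,1\}$, let
$$X_m(g)=\{0,1\}^*\setminus\{x^m : x\in\{0,1\}^d,\ g(x)=0\}.$$

**Claim 3.** *From an $(r,m)$-formula for $g$, an automaton for $X_m(g)$ can be built in time $(dm2^r)^{O(1)}$.*

*Proof.* Take the union of three automata. The first accepts the words whose length is not $dm$. The second guesses two positions at distance $d$ that hold different letters. Together they accept exactly the words that are not of the form $x^m$ with $|x|=d$.

The third evaluates the formula from left to right, skipping the second argument of a gate when the first decides it. In such an evaluation, the current leaf and its value determine either the final result or the next leaf, which lies further right. The automaton evaluates the $i$th leaf, if it is needed, while reading the $i$th block of $d$ letters. It stores its position in the word, the current leaf or the result, and at most $r$ input bits. It accepts $x^m$ iff $g(x)=1$. ∎

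We now define the hard distribution. Given $f:\{0,1\}^\ell\to\{0,1\}$, choose $z^*\in\{0,1\}^\ell$ uniformly and put
$$S=f^{-1}(1)\cup\{z^*\}.$$
Let $S'$ contain $z^*$ and, independently with probability $1/2$, each $z\notin S$. We say that $(z^*,S,S')$ is *planted in* $f$. Note that $S\cap S'=\{z^*\}$.

We use the lower bound for unique disjointness (Kalyanasundaram & Schnitger, 1992; Razborov, 1992). If Alice and Bob hold sets $U,V\subseteq[t]$ with $|U\cap V|\le1$, every public-coin protocol that decides whether the sets intersect, with error at most $1/3$, uses $\Omega(t)$ bits.

**Claim 4.** *Let $w_z$, for $z\in\{0,1\}^\ell$, be distinct words. For each set $S$, fix an automaton $A_S$ that accepts $w_z$ iff $z\in S$. For each set $S'$, fix an automaton $B_{S'}$ for $\{w_z:z\in S'\}$. If $(z^*,S,S')$ is planted in a uniformly random $f$, then for every planner and every $\lambda$,*
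$$\Pr\big[\mathrm{tr}(\Pi(A_S,B_{S'}),\lambda)\le 2^{\ell/2}\big]\le 1/3+o(1),$$
*where the $o(1)$ term depends only on $\ell$.*

*Proof.* Let $N=2^\ell$. Give $S$ to Alice and $S'$ to Bob, and let $\gamma_\ell$ be the best probability with which Bob can find $z^*$ using $\sqrt N$ bits of communication.

The only solution of the planning problem spells $w_{z^*}$. Alice can simulate $\varphi_1$ while Bob simulates all other participants, stopping when their budget of bits is used up. Bob finds $z^*$ whenever the planner succeeds with traffic at most $\sqrt N$. So the probability in the claim is at most $1/3+\gamma_\ell$.

It remains to show that $\gamma_\ell\to0$. Take an instance $U,V$ of unique disjointness with $t=N/16$. Using two fresh blocks of $t$ elements, the players pad both sets to size $t$ without changing their intersection. If the sets intersect, the numbers of elements in Alice's set only, in Bob's set only, and in neither are $t-1$, $t-1$ and $t+1$.

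With public coins, the players sample the corresponding three numbers $n_1,n_2,n_3$ of a planted pair $(S,S')$. These sum to $N-1$ and have expectations $(N-1)/2$, $(N-1)/4$ and $(N-1)/4$. With probability $1-o(1)$ all exceed $t$; otherwise the players answer "disjoint". They add $n_1-t+1$, $n_2-t+1$ and $n_3-t-1$ new elements of the three types. The universe now has size $N$, and they map it to $\{0,1\}^\ell$ by a public random bijection.

The planted distribution is invariant under permutations. So if $U$ and $V$ intersect, the resulting pair is within statistical distance $o(1)$ of $(S,S')$. The players run the best protocol and, with $\ell+2$ more bits, check whether Bob's answer lies in both sets. They never accept disjoint sets, and they accept intersecting sets with probability at least $\gamma_\ell-o(1)$. If $\gamma_\ell$ did not tend to zero, a constant number of repetitions would solve unique disjointness with $O(\sqrt t)$ bits for infinitely many $t$. ∎

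### 4.2 A Simple Lower Bound

A problem built from a random table needs large traffic. A problem built from a pseudorandom table is equivalent to a small problem, so it must have small traffic, even though the agents do not know the small problem. Traffic therefore distinguishes the two kinds of table, much as a natural property does in Razborov and Rudich (1997).

**Theorem 1.** *Under Assumption 1, no traffic-private planner has time $(\lambda2^n)^{O(1)}$.*

*Proof.* Suppose that one has time $(\lambda2^n)^\alpha$. Let $\ell=\lceil K\log\lambda\rceil$ for a constant $K$ chosen below, and take $\lambda$ large, so that $\ell\le\lambda$. Put $m=\lceil\lambda^a\rceil+\lambda$ and $w_z=z^m$. Let $A_S$ be the automaton of Claim 3 for the one-leaf formula "$z\in S$", and let $B_{S'}$ be a trie.

Consider the following test on a function $f:\{0,1\}^\ell\to\{0,1\}$. Plant $(z^*,S,S')$ in $f$, run the planner on $\Pi(A_S,B_{S'})$, and accept iff the traffic is at most $2^{\ell/2}$. The problem has $O(\log\lambda)$ propositions, so the test has polynomial size. By Claim 4, it accepts a random function with probability at most $1/3+o(1)$.

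Now let $f(z)=F(z0^{\lambda-\ell})$. Then membership in $S$ also has a $(1,m)$-formula, namely $f(z)\vee[z=z^*]$. Let $A$ be its automaton. By Claim 2,
$$\Pi(A_S,B_{S'})\equiv\Pi(A,B_{\{z^*\}}).$$
The problem on the right has at most $a'\log\lambda$ propositions, where $a'$ does not depend on $K$. For $K=2\alpha(1+a')$, its traffic is at most $2^{\ell/2}$. By traffic privacy, the test accepts $f$ with probability $1-o(1)$. This contradicts Assumption 1. ∎

A stronger pseudorandom function would not make this proof tight. The test runs the planner on a problem whose size exceeds the planner's time on the small problem. So the key must withstand the running time composed with itself. We avoid this by compressing in many steps, each of which must withstand only one run of the planner on a problem of comparable size.

### 4.3 Compressing in Steps

We replace a random table by outputs of the generator. The seeds and the hypergraph are again random strings, so together they form a smaller random table, which we compress in the same way.

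Composing a generator with itself is a standard technique. Related constructions of pseudorandom functions are due to Naor and Reingold (1999), to Applebaum and Raykov (2016), who start from Goldreich's generator, and to Ding, Jain, and Komargodski (2026), whose key length varies between levels. Here we need every intermediate object to be an automaton of the appropriate size, with all of them accepting the same language.

Fix $k,Q,\delta$ from Assumption 2 and an integer $h\ge\max(4,3/\delta)$. In Sections 4.3 and 4.4, implied constants depend only on these. Let $\ell$ be a large multiple of $h+2$, and define
$$b_0=\frac{\ell}{h+2},\qquad b_{j+1}=\left\lceil\frac{(h+1)b_j+1}{h+2}\right\rceil .$$
Let $J$ be the first index with $b_J\le2\log\ell$. For $j<J$ we have $b_j/2\le b_{j+1}\le(1-\frac1{2h+4})b_j$. Therefore
$$J=O(\log\ell)\qquad\text{and}\qquad b_j>\log\ell\ \text{ for all } j\le J. \tag{1}$$

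A *level-$j$ address* is a string of $(h+2)b_j$ bits. We write it as $(i,e)$, where $i$ has $b_j$ bits and $e$ has $(h+1)b_j$ bits. A *level-$j$ table* $K_j$ maps these addresses to strings of $\omega=2k\ell$ bits. A *level-$j$ hypergraph* $\Gamma_j$ maps each $e$ to a $k$-tuple of vertices from $\{0,1\}^{hb_j}$.

For a vertex $v$, let $\langle0,i,v\rangle$ and $\langle1,e\rangle$ be the indicated concatenations, padded with zeros to level-$(j+1)$ addresses. They fit by the choice of $b_{j+1}$. The function $\mathrm{dec}_j$ reads two $k$-tuples of vertices from the first $2khb_j$ bits of an $\omega$-bit string. It returns the first tuple if its entries are distinct, and the second otherwise.

**Definition 3.** A *level-$j$ description* is a tuple $(K_j,\Gamma_j,\dots,\Gamma_{J-1})$. In the *random* level-$j$ description $D_j$, the table is uniform, and each $\Gamma_t(e)$ is $\mathrm{dec}_t$ of an independent uniform string.

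Algorithm 1 turns a level-$(j+1)$ description into a level-$j$ description.

> **Algorithm 1:** $\mathrm{expand}(K_{j+1},\Gamma_{j+1},\dots,\Gamma_{J-1})$
>
> 1. For each $e$, set $\Gamma_j(e)\gets\mathrm{dec}_j(K_{j+1}\langle1,e\rangle)$.
> 2. For each $(i,e)$, let $(v_1,\dots,v_k)=\Gamma_j(e)$ and set $K_j(i,e)\gets Q(K_{j+1}\langle0,i,v_1\rangle,\dots,K_{j+1}\langle0,i,v_k\rangle)$. Here $Q$ is applied separately at each of the $\omega$ bit positions.
> 3. Return $(K_j,\Gamma_j,\Gamma_{j+1},\dots,\Gamma_{J-1})$.

**Claim 5.** *Under Assumption 2, for each $j<J$, circuits of size $2^{2^{2b_j}}$ distinguish $D_j$ from $\mathrm{expand}(D_{j+1})$ with advantage $O(1/\ell)$.*

*Proof.* Write $b=b_j$ and $\kappa=2^{hb}$, so that $\kappa^\delta\ge2^{3b}$. The hypergraphs $\Gamma_{j+1},\dots,\Gamma_{J-1}$ have the same distribution in both cases and are independent of the rest, so we may fix them.

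The hypergraph $\Gamma_j$ also has the same distribution in both cases. It has $2^{(h+1)b}\le\kappa^{1+\delta}$ tuples. The probability that some tuple has a repeated entry is at most
$$2^{(h+1)b}(k^2/\kappa)^2\le k^42^{-3b}.$$
Conditioned on no repetition, its tuples are distributed as in Assumption 2.

In $D_j$, the table is uniform. In $\mathrm{expand}(D_{j+1})$, it consists of $2^b\omega$ strings $Q_{\Gamma_j}(u)$, one for each $i$ and each bit position. Their seeds are uniform and independent of one another and of $\Gamma_j$. Replace these strings by uniform ones, one at a time. The reduction for each replacement has size $2^{2^{2b}}+2^{O(b)}\le2^{\kappa^\delta}$. So the total advantage is at most
$$2^b\omega\kappa^{-\delta}+2k^42^{-3b},$$
which is $O(1/\ell)$ by (1). ∎

### 4.4 Using Addresses

By repeated expansion, a level-$j$ description $D$ determines tables $K_0,\dots,K_j$ and all the hypergraphs $\Gamma_0,\dots,\Gamma_{J-1}$. For $z\in\{0,1\}^\ell$, let $f_D(z)$ be the first bit of $K_0(z)$.

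We want an automaton with $2^{O(b_j)}$ states that evaluates $f_D$. For large $j$, such an automaton cannot even store a level-0 address. We therefore write all the addresses used by the computation into the word, and let the automaton check them. The word contains no table values other than these addresses.

Consider the complete $(k+1)$-ary tree of depth $J$. A *labeling* assigns a level-$t$ address to each node of depth $t$. By (1), it is a string of $d=\ell^{O(1)}$ bits. Let $\nu$ be an internal node of depth $t$ with label $(i,e)$, and let $\Gamma_t(e)=(v_1,\dots,v_k)$. We call $\nu$ *correct* if its children $\nu_0,\dots,\nu_k$ have the labels
$$\langle1,e\rangle,\ \langle0,i,v_1\rangle,\ \dots,\ \langle0,i,v_k\rangle .$$

For each $z$ there is exactly one labeling $x_z$ whose root has label $z$ and whose internal nodes are all correct. It depends on the hypergraphs only. For $S\subseteq\{0,1\}^\ell$, let $g_S(x)=1$ iff $x=x_z$ for some $z\in S$.

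Given all the hypergraphs and $S$, there is an obvious formula for $g_S$. It is the conjunction of one leaf per internal node, checking correctness, and one leaf checking that the root label is in $S$. Each leaf reads $O(\ell)$ variables. We call it the *explicit formula*. A description of a higher level gives smaller leaves.

**Claim 6.** *There is an $m=\ell^{O(1)}$, independent of $j$, with the following property. Given a level-$j$ description $D$ and a string $z^*$, let $S=f_D^{-1}(1)\cup\{z^*\}$. Then $x_{z^*}$ and an $(O(b_j),m)$-formula for $g_S$ can be computed in time $2^{O(b_j)}$.*

*Proof.* For each node $\nu$ of depth $t\le j$, we define a vector $V_\nu$ of $\omega$ formulas.

- If $t=j$, each component is a single leaf. It reads the label of $\nu$ and returns the corresponding bit of $K_j$ at that address.
- If $t<j$, then $V_\nu=Q(V_{\nu_1},\dots,V_{\nu_k})$ componentwise.

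Writing $Q$ in disjunctive normal form, each component has at most $(k2^k)^J=\ell^{O(1)}$ leaves.

For each internal node $\nu$, of depth $t$, we define a test $T_\nu$.

- If $t\ge j$, then $\Gamma_t$ is part of $D$, and $T_\nu$ is a single leaf that checks that $\nu$ is correct. It reads at most $(k+2)(h+2)b_j$ variables.
- If $t<j$, then $T_\nu$ checks the correctness condition with $\mathrm{dec}_t(V_{\nu_0})$ in place of $\Gamma_t(e)$. Both $\mathrm{dec}_t$ and equality of strings have formulas of size $\ell^{O(1)}$, so $T_\nu$ has $\ell^{O(1)}$ leaves.

We prove two statements about each node $\nu$ by induction from the bottom of the tree. First, all tests in the subtree of $\nu$ hold iff all internal nodes of that subtree are correct. Second, if they hold and $\nu$ has depth $t\le j$, then $V_\nu$ equals $K_t$ at the label of $\nu$.

For $t\ge j$, both statements follow from the definitions. Let $t<j$. If the subtree of some child has an incorrect node, then by induction it has a failing test, and we are done. Otherwise, each $V_{\nu_c}$ equals $K_{t+1}$ at the label of $\nu_c$. Both $T_\nu$ and the correctness of $\nu$ require $\nu_0$ to have the label $\langle1,e\rangle$. When it does, $\mathrm{dec}_t(V_{\nu_0})=\Gamma_t(e)$ by line 1 of Algorithm 1, so the two conditions coincide. When they hold, $V_\nu=K_t(i,e)$ by line 2.

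Hence $g_S$ is computed by
$$\bigwedge_\nu T_\nu\ \wedge\ \big(\text{first component of }V_{\mathrm{root}}\ \vee\ [\text{root label}=z^*]\big),$$
where the last comparison uses $\ell$ leaves of one variable each. The formula has $\ell^{O(1)}$ leaves, each with $O(b_j)$ variables. By (1), it can be written down in time $2^{O(b_j)}$.

Finally, any entry of $K_t$ or $\Gamma_t$ with $t<j$ can be evaluated recursively with at most $(k+1)^J$ lookups in $K_j$. So $x_{z^*}$ can be computed from the root downwards within the same time bound. ∎

We take $m$ large enough to bound the number of leaves of the explicit formula as well.

Let $\Pi_j(D,z^*)=\Pi(A,B)$, where $A$ is the automaton for $X_m(g_S)$ given by Claims 6 and 3, and $B$ accepts the single word $(x_{z^*})^m$. This problem is solvable and can be built in time $2^{O(b_j)}$. It has at most $c_1b_j$ propositions, for a constant $c_1$.

Expanding a description changes neither $f_D$ nor the labelings $x_z$. So by Claim 2, every level-$(j+1)$ description $D$ satisfies
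$$\Pi_{j+1}(D,z^*)\equiv\Pi_j(\mathrm{expand}(D),z^*). \tag{2}$$

### 4.5 The Main Bound

We now move from level $J$ to level 0, alternating between privacy and pseudorandomness.

**Theorem 2.** *Under Assumption 2, there is an $\varepsilon>0$ such that no traffic-private planner has time $\lambda^{O(1)}\cdot2^{2^{\varepsilon n}}$.*

*Proof.* Let $\varepsilon=1/(4c_1)$, and suppose that a traffic-private planner has time $\lambda^\alpha2^{2^{\varepsilon n}}$ with $\alpha\ge1$. Take $\ell$ large and put $\lambda=2^{\lfloor\ell/(4\alpha)\rfloor}$. All the problems below have $O(\ell)=O(\log\lambda)$ propositions. So passing to an equivalent problem changes the probability of traffic at most $2^{\ell/2}$ by at most $1/\log\lambda=O(1/\ell)$.

For uniform $z^*$, define
$$p_j=\Pr\big[\mathrm{tr}(\Pi_j(D_j,z^*),\lambda)\le2^{\ell/2}\big].$$
On any problem $\Pi_j(D,z^*)$, the number of steps of the planner is at most
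$$2^{\ell/4}\cdot2^{2^{b_j/4}}. \tag{3}$$

*Level $J$.* Since $b_J\le2\log\ell$, the bound (3) is at most $2^{\ell/4+\sqrt\ell}\le2^{\ell/2}$. Hence $p_J=1$.

*Consecutive levels.* Let $j<J$, and define $p'_j$ like $p_j$, but with $\mathrm{expand}(D_{j+1})$ in place of $D_j$. By (2) and traffic privacy, $|p_{j+1}-p_j'|=O(1/\ell)$.

Consider the test that takes a level-$j$ description $D$, chooses $z^*$, runs the planner on $\Pi_j(D,z^*)$, and compares the traffic with $2^{\ell/2}$. By (3) and $\ell<2^{b_j}$, it has circuits of size $2^{O(2^{b_j})}\le2^{2^{2b_j}}$. After fixing its coins, Claim 5 gives $|p_j'-p_j|=O(1/\ell)$.

Summing over the levels, we get
$$p_0\ge1-O(J/\ell)=1-o(1).$$

*Level 0.* Fix the hypergraphs of $D_0$. This fixes the distinct words $w_z=(x_z)^m$, while $f_{D_0}$ remains a uniformly random function. Plant $(z^*,S,S')$ in it. Let $A_S$ be the automaton of Claim 3 for the explicit formula, which depends on $S$ but not on which of its elements is $z^*$. Let $B_{S'}$ be a trie for $\{w_z:z\in S'\}$. By Claim 2,
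$$\Pi_0(D_0,z^*)\equiv\Pi(A_S,B_{S'}).$$
Traffic privacy and Claim 4, averaged over the hypergraphs, give $p_0\le1/3+o(1)$. This is a contradiction. ∎

Together with Claim 1, this shows that under Assumption 2 the best time for PST-indistinguishable planning is $2^{2^{\Theta(n)}}$, whether security is perfect or computational.

### 4.6 Leaking More

By Theorem 2, a planner that is as fast as ordinary search must leak something beyond the PST. We measure how much by min-entropy leakage (Smith, 2009). Let $\mathrm{len}(\Pi,\lambda)$ be the sequence of message lengths in a run, and put
$$\mathrm{Leak}(n,\lambda)=\max_{\mathcal E}\ \log\sum_{v}\ \max_{\Pi\in\mathcal E}\Pr[\mathrm{len}(\Pi,\lambda)=v].$$
Here $\mathcal E$ ranges over sets of equivalent solvable problems with at most $n$ propositions. The sum is the factor by which seeing the lengths raises the probability of guessing a uniformly chosen member of $\mathcal E$. A PST-indistinguishable planner has $\mathrm{Leak}=0$.

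The first part of the next theorem is the usual padding argument. The second shows that padding cannot be improved.

**Theorem 3.**

1. *There is a planner with one trusted helper that has time $2^{O(n)}$ and $\mathrm{Leak}(n,\lambda)\le\log\log n+O(1)$. An agent's view is determined by its own input, the PST, and one integer between $0$ and $\lceil\log n\rceil$.*
2. *Under Assumption 2, every planner with time $(\lambda2^n)^{O(1)}$ has $\mathrm{Leak}(n,\lambda)\ge\log\log n-O(1)$ for all large $n$ and all $\lambda\le2^{\sqrt n}$. The constant depends on the planner's time bound.*

*Proof.* (1) For $j=0,1,\dots$, each agent privately tells the helper whether its part of the problem has at most $2^j$ propositions. The helper announces whether both said yes. Yes and no have codewords of equal length. At the first such $j$, the agents privately send their parts, padded to a fixed length $2^{O(2^j)}$. This length is $2^{O(n)}$, since $2^j\le2n$.

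The helper returns the lexicographically first of the shortest paths to a goal node of the PST. To find it, the helper computes each state's distance from the goal in moves. It then chooses public actions greedily, keeping the set of states consistent with the chosen prefix. This takes time $2^{O(n)}$. The message lengths and the helper's messages depend only on the public projection, the PST and $j$, and $j$ takes at most $\lceil\log n\rceil+1$ values.

(2) Let the time be $(\lambda2^n)^\alpha$ with $\alpha\ge1$. We construct $\Omega(\log n)$ equivalent problems that can be told apart by their traffic.

Let $R$ be an integer constant, chosen below. Let $\ell_1$ be the least multiple of $h+2$ that is at least $\sqrt n$, and put $\ell_{s+1}=R\ell_s$. Let $H$ be the largest $s$ with $\ell_s\le n/R$. Then $H=\Omega(\log n)$.

For each $s\le H$ independently, carry out Sections 4.3 and 4.4 with $\ell=\ell_s$. Choose a random description $D^s$ of the last level, and plant $(z_s^*,S_s,S_s')$ in $f_{D^s}$. Write $x_{s,z}$ for the resulting labelings, $g_s$ for the function $g_{S_s}$, and $m_s$ for the bound of Claim 6. Put
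$$g(y_1,\dots,y_H)=\bigwedge_s g_s(y_s),\qquad m=\sum_s m_s=n^{O(1)}.$$

We define a problem $\Pi^s=\Pi(A^s,B^s)$ for each $s$.

- The automaton $A^s$ accepts $X_m(g)$. It is built by Claim 3 from the explicit formula for $g_s$ and the last-level formulas of Claim 6 for all other coordinates.
- The automaton $B^s$ is a trie for the words
$$w_z=\big(x_{1,z_1^*}\cdots x_{s-1,z^*_{s-1}}\ x_{s,z}\ x_{s+1,z^*_{s+1}}\cdots x_{H,z_H^*}\big)^m,\qquad z\in S_s'.$$

The only word accepted by both automata is $(x_{1,z_1^*}\cdots x_{H,z_H^*})^m$, which does not depend on $s$. By Claim 2, the problems $\Pi^s$ are solvable and equivalent.

The leaves of the last-level formulas read $O(\log n)$ variables. So $\Pi^s$ has $O(\ell_s+\log n)\le c_2\ell_s$ propositions, where $c_2$ does not depend on $R$. Choose $R\ge2\alpha(1+c_2)$. Then $\Pi^s$ has at most $n$ propositions. Since $\lambda\le2^{\ell_s}$, its traffic is at most $2^{\alpha(1+c_2)\ell_s}\le2^{\ell_{s+1}/2}$.

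Let $q_s$ be the probability, over the planner's coins, that the traffic on $\Pi^s$ is at most $2^{\ell_s/2}$. We bound its expectation. Fix all choices for the other coordinates. The problem $\Pi^s$ is then sampled from the level-0 expansion of $D^s$. Expanding a description of any level, sampling the problem and running the planner takes circuits of size $2^{O(\ell_s)}\le2^{\ell_s^2}$. By (1), this is within the size bound of Claim 5 at every level.

Applying Claim 5 once per level, we may replace the expansion of $D^s$ by a random level-0 description, changing $\mathbb E[q_s]$ by $O(\log\ell_s/\ell_s)$. After this replacement we fix the hypergraphs and apply Claim 4. Thus $\mathbb E[q_s]\le1/3+o(1)$, uniformly in $s$.

By Markov's inequality, $q_s\le0.4$ with probability at least $0.1$ for large $n$. So for some outcome of all the choices, at least $H/10$ indices have $q_s\le0.4$. For each of them, the traffic on $\Pi^s$ lies in the interval $(2^{\ell_s/2},\,2^{\ell_{s+1}/2}]$ with probability at least $0.6$. These intervals are disjoint, and the message lengths determine the traffic. Therefore
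$$\mathrm{Leak}(n,\lambda)\ge\log(0.06H)=\log\log n-O(1).\qquad∎$$
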